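# The Asymptotic Error of Quantized Least Squares for Hashing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distance-preserving hashing assigns a $d$-bit code to a new query by solving a binary least squares problem against $n$ database codes. The quantized least squares (QLS) rule solves the unconstrained problem and takes signs. Huang and Lin gave an upper bound on its excess objective value. We determine this excess, and the number of bits separating QLS from the global optimum, to first order with exact constants. We begin with their setting of independent uniform code bits and a fixed query with root mean square similarity $\sigma$ to the database. If $n/d\to\infty$ and $\sigma^2d\to\infty$, the excess is $(1+o(1))\sqrt{2/\pi}\,d^2(a+a^{-1}-2\sqrt{2/\pi})$ in probability, where $a=d\sigma/\sqrt n$. This is a vanishing fraction of the earlier bound. We then allow codes that depend on the data. For long codes with a regular, nearly diagonal Gram matrix, and Gaussian queries whose least squares solution has a well-conditioned covariance, we obtain the corresponding formulas and a Poisson law for the number of wrong bits. For orthogonal sign codes of isotropic $m$-dimensional data, with $d\to\infty$ and $n\gg m^2/d$, QLS is optimal with probability tending to one if and only if $n\gg m^2d$.**

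***Index Terms*—Hashing, out-of-sample extension, binary least squares, optimality gap, Poisson approximation.**

## I. Introduction

Hashing makes nearest neighbor search fast by replacing feature vectors with short binary codes. Once a database has been encoded, each new query needs a code whose Hamming distances to the stored codes match its original distances. Finding the best such code is NP-hard in general, so practical systems use a linear map followed by a sign.

In Binary Multidimensional Scaling, Huang and Lin [1] obtain this map by rounding the unconstrained least squares solution. They call the result the *quantized least squares* (QLS) solution, and their main theorem bounds its excess objective value when the database bits are independent and uniform.

Two questions remain. The first is how large the excess really is, since the theorem has no matching lower bound. The second concerns the model. The analysis in [1] holds the query's similarities fixed while the codes are random, whereas useful codes are correlated with those similarities.

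This paper answers both questions asymptotically, under the assumptions below. Its contributions are the following.

- In the model of [1], we replace the upper bound by an asymptotic equality, and we also count the wrong bits (Theorem 1). We assume $n/d\to\infty$ and $\sigma^2d\to\infty$, where $\sigma\le1$ is the root mean square similarity. The theorem of [1] needs $n$ of order at least $d^2\log d$, and in that range it overestimates the excess by a factor of order at least $\sigma d$.
- We prove an analogous result for deterministic codes, which may depend on the features (Theorem 2). Here $d\to\infty$, the Gram matrix of the codes is regular and nearly diagonal, and the query is Gaussian with a well-conditioned least squares covariance. We also find the limiting probability that QLS is exactly optimal.
- For orthogonal sign codes of data uniform on the sphere in $\mathbb R^m$, with $d\to\infty$ and $n\gg m^2/d$, we show that QLS becomes exact at $n\asymp m^2d$, and we give the shape of the transition (Corollary 1).

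## II. Related Work

The reconstruction objective studied here goes back to Kulis and Darrell [2]. Signs of orthogonal projections are the codes used by Iterative Quantization [3]. The closest result to ours is [1, Theorem 1], and we know of no later sharpening of it.

The same optimization problem appears in multiuser and MIMO detection, where it is known to be NP-hard [4] and QLS is called the decorrelating or zero-forcing detector [5]. Sharp results in that area count errors against a planted binary word. They include the error rate of the box relaxation [6], the Poisson law of Hu and Lu for its number of errors [7], and polynomial-time recovery at the maximum-likelihood threshold [8]. Our problem has no planted binary word, and the reference point is the minimizer itself. Kisialiou and Luo [9] do compare with the minimum, proving constant-factor guarantees for semidefinite relaxation.

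After its diagonal is removed, the objective resembles a spin glass in an external field. For Gaussian spin glasses, the ground state energy [10] and approximation algorithms [11] are understood at the leading order of the total energy. The gap studied here is of smaller order than the total energy, so those results do not determine it.

Several of our tools are borrowed. Removing a few coordinates to decouple them from the rest is the cavity method [12], and a leave-one-out analysis also underlies the Poisson law in [7]. We use the normal approximation theorems of Bentkus [13] and Chatterjee [14]. Proposition 1 below is a central limit theorem of Breuer–Major type [15]. The correction in Section IV-D is one stage of multistage detection [16]. Standard concentration inequalities and net arguments can be found in [17].

## III. Background

Let $X\in\mathbb R^{m\times n}$ hold the database features and $Y\in\{-1,1\}^{d\times n}$ their codes. We write $Y_i$ for the $i$-th row of $Y$. A query $x$ has similarity vector $b=X^Tx$, which lies in $[-1,1]^n$ when all features have unit norm. The best code for $x$ minimizes

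$$f(y)=\|Y^Ty-db\|_2^2,\qquad y\in\{-1,1\}^d. \tag{1}$$

Put $G=YY^T=nI+E$ and $h=dYb$. The matrix $E$ has zero diagonal, and on binary vectors

$$f(y)=\text{const}+y^TEy-2h^Ty. \tag{2}$$

When $G$ is invertible, the least squares solution is $z=G^{-1}h$ and the QLS solution is $\hat y=\operatorname{sgn}z$, with $\operatorname{sgn}0=1$. Let $y^*$ be a minimizer of $f$ nearest to $\hat y$ in the Hamming distance $d_H$. We study

$$\Delta=f(\hat y)-f(y^*),\qquad H=d_H(\hat y,y^*).$$

*Assumption 1:* The entries of $Y$ are independent and uniform on $\{-1,1\}$.

To recall the result of [1], let $S=G^{1/2}$ and $\tilde b=S^{-1}h$. Call bit $i$ *safe* if $|\tilde b_i|$ exceeds the explicit threshold in [1, Eq. (17)]. That threshold is at least $\sum_{k\ne i}|S_{ik}|$. Under Assumption 1, with $b$ fixed and the first $r$ bits safe, [1, Theorem 1] gives

$$\Delta\le 4\sum_i\Big(\sum_k|S_{ik}|+|\tilde b_i|\Big)\sum_{k>r}|S_{ik}|-4\sum_{i>r}S_{ii}^2 . \tag{3}$$

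Its failure probability includes the term $2d(d-1)re^{-n\epsilon^2/2}$, where $\epsilon<1/(2(d-1))$.

All limits below are taken along a sequence of instances, and "w.h.p." means with probability tending to one. The symbols $O_P$ and $o_P$ denote orders in probability. The constants $c,C>0$ may change from line to line and may depend on parameters that are held fixed. An unmarked matrix norm is the operator norm. For a standard normal variable $Z$ and $a>0$, define $\omega(a)>0$ by

$$\omega(a)^2=\mathbb E(\operatorname{sgn}Z-aZ)^2=1-2\sqrt{2/\pi}\,a+a^2 .$$

The function $\omega$ is 1-Lipschitz, and $c(1+a)\le\omega(a)\le1+a$.

## IV. The Error of Quantized Least Squares

### A. Reduction to Single Bits

We first isolate the properties of the codes that the analysis needs. All proofs for this section are in the appendices.

*Definition 1:* Let $\gamma=\|E\|_F/\sqrt d$. The matrix $Y$ is *$K$-regular* if $\gamma>0$, $\|E\|\le K\gamma$, every row of $E$ has norm at least $\gamma/K$, and

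$$|v^TEv|\le K\gamma\,k\sqrt{(k/d)\log(ed/k)} \tag{4}$$

for every $v\in\{0,\pm1\}^d$ with $k\ge1$ nonzero entries.

Taking $k=2$ gives $|E_{ij}|\le C\gamma\sqrt{(\log d)/d}$.

*Lemma 1:* Under Assumption 1 with $n\ge d$, with probability at least $1-C/d$, the matrix $Y$ is $C$-regular and every row of $E$ has squared norm $(1+O(d^{-1/4}))nd$.

For regular codes, the interactions among the few uncertain bits are negligible. The next lemma uses this to remove the unknown $y^*$ from the problem. In its statement, $\alpha$ approximates the scaled least squares solution and $\beta$ is the scaled negative gradient of (2) at a reference code. The number $\rho$ is the typical size of $\alpha_i-\beta_i$.

*Lemma 2:* Let $a>0$ and $\rho\to0$ be deterministic, and put $\tau=an$. Suppose that w.h.p. $G$ is invertible, $Y$ is $K$-regular and $\gamma\le K\tau\rho$, for a fixed $K$. For random vectors $g,\alpha\in\mathbb R^d$, define

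$$y^0=\operatorname{sgn}g,\qquad \beta=(h-Ey^0)/\tau,\qquad y^1=\operatorname{sgn}\beta,$$

$$N(t)=\#\{i:\operatorname{sgn}\alpha_i\ne\operatorname{sgn}\beta_i,\ |\beta_i|\ge t\rho\},\qquad t\ge0 .$$

Assume that

- (a) $\|z/a-\alpha\|_2=O_P(\rho^2\sqrt d)$;
- (b) $\|\alpha-\beta\|_6+\|\beta-g\|_6=O_P(\rho d^{1/6})$;
- (c) for every deterministic sequence $s\ge\rho^2$, the vectors $g$ and $\alpha$ have $O_P(ds)$ entries in $[-s,s]$;
- (d) the vector $\beta$ has $o_P(d\rho)$ entries in $[-\rho^{1.05},\rho^{1.05}]$.

Then

$$H=N(0)+o_P(d\rho),\qquad \Delta=4\tau\rho\int_0^\infty N(t)\,dt+o_P(\tau d\rho^2). \tag{5}$$

Moreover, $d_H(y^1,y^*)=o_P(d\rho)$ and $f(y^1)-f(y^*)=o_P(\tau d\rho^2)$.

When many bits are wrong, two moments suffice to evaluate (5).

*Lemma 3:* Suppose that $d\rho\to\infty$ and that $\Omega$ is an event holding w.h.p. Let $\bar N\ge0$ be a deterministic function with $\mathbb E[1_\Omega N(t)]+\bar N(t)\le Cd\rho e^{-ct^2}$ for all $t\ge0$. Suppose that for each fixed $t\ge0$,

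$$\mathbb E[1_\Omega N(t)]=\bar N(t)+o(d\rho),\qquad \mathbb E[1_\Omega N(t)(N(t)-1)]\le\bar N(t)^2+o(d^2\rho^2).$$

Then $N(0)=\bar N(0)+o_P(d\rho)$ and $\int_0^\infty N=\int_0^\infty\bar N+o_P(d\rho)$.

### B. Fixed Queries

Our first theorem is in the setting of [1].

*Theorem 1:* Let Assumption 1 hold and let $b\in[-1,1]^n$ be deterministic. Put $\sigma=\|b\|_2/\sqrt n$, $a=d\sigma/\sqrt n$, and

$$\Gamma=\sqrt{\frac2\pi}\,\frac{\omega(a)^2}{a}\,d^2,\qquad \mu=\frac{\omega(a)}{\pi a}\,\frac{d^{3/2}}{\sqrt n}. \tag{6}$$

If $n/d\to\infty$ and $\sigma^2d\to\infty$, then $\Delta/\Gamma\to1$ and $H/\mu\to1$ in probability.

If also $n\gg d^2$, then $a\to0$ and the conclusion reads

$$\Delta=(1+o_P(1))\sqrt{\frac2\pi}\,\frac{d\sqrt n}{\sigma},\qquad H=(1+o_P(1))\frac{\sqrt d}{\pi\sigma}.$$

In this model, enlarging the database therefore does not make QLS optimal, although $G/n$ tends to the identity. The reason is that $h$ and $E$ both grow like $\sqrt n$.

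### C. Codes That Depend on the Data

Informative codes make $h$ grow like $n$. To cover them, we fix the database and let the query be random. No relation between $X$ and $Y$ is prescribed.

Let $G$ be invertible and let $x$ be a centered Gaussian vector. Then $z=dG^{-1}YX^Tx$ is Gaussian, with covariance $\Lambda$ say. Put

$$a^2=\frac{\operatorname{tr}\Lambda}{d},\qquad a_i^2=\Lambda_{ii},\qquad w=E(\operatorname{sgn}z-z),\qquad s_i^2=\operatorname{Var}w_i-\frac{\operatorname{Cov}(w_i,z_i)^2}{a_i^2},$$

and define

$$\Gamma=\sqrt{\frac2\pi}\,\frac1n\sum_i\frac{s_i^2}{a_i},\qquad \mu=\frac1{\pi n}\sum_i\frac{s_i}{a_i}. \tag{7}$$

*Theorem 2:* Fix $K$. Let $X,Y$ be deterministic, let $Y$ be $K$-regular, and suppose that $K^{-1}a^2I\preceq\Lambda\preceq Ka^2I$ with $a>0$. Assume that $d\to\infty$ and $\rho:=\omega(a)\gamma/(an)\to0$. Then $\mu\asymp d\rho$ and $\Gamma\asymp an\,d\rho^2$, and the following statements hold.

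1. If $\mu\to\infty$, then $\Delta/\Gamma\to1$ and $H/\mu\to1$ in probability.
2. If $\mu\to\mu_0<\infty$, then $H$ converges in law to a Poisson variable with mean $\mu_0$.
3. In all cases, $\mathbb P(\hat y\text{ is a global minimizer})=e^{-\mu}+o(1)$.
4. If $\|\Lambda/a^2-I\|\to0$ and the rows of $E$ have norms $(1+o(1))\sqrt{nd}$ uniformly, then the quantities in (7) are $1+o(1)$ times those in (6).

If $\|x\|_2\to1$ in probability, statements 1–3 also hold for the normalized query $x/\|x\|_2$, with the same $\Gamma$ and $\mu$.

Thus the same formulas govern both models, with $a$ measuring the typical size of an entry of $z$. In the following example, Assumption 1 holds exactly and the codes are functions of the features.

*Corollary 1:* Let $x$ and the columns of $X$ be independent and uniform on the unit sphere of $\mathbb R^m$. Let $Y=\operatorname{sgn}(UX)$, where $U$ is a fixed $d\times m$ matrix with orthonormal rows. Assume that $d\to\infty$ and $nd/m^2\to\infty$. Then statements 1–3 of Theorem 2 hold with

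$$\Gamma=\omega^2md,\qquad \mu=\omega\, m\sqrt{\frac{d}{2\pi n}},\qquad \omega^2=1-\frac2\pi\,\frac dm\Big(2-\frac dm\Big).$$

In particular, QLS is optimal w.h.p. if and only if $n/(m^2d)\to\infty$.

### D. One Correction Step

The last assertion of Lemma 2 shows that almost all of the error can be removed in $O(d^2)$ operations, once $E$ and $h$ are available.

*Corollary 2:* Let $y^0=\operatorname{sgn}h$ under the assumptions of Theorem 1, and $y^0=\hat y$ under those of Theorem 2. Then $y^1=\operatorname{sgn}(h-Ey^0)$ satisfies $f(y^1)-f(y^*)=o_P(\Gamma)$ and $d_H(y^1,y^*)=o_P(\mu)$.

## V. Comparison With the Earlier Bound

Under the assumptions of Theorem 1, the right side of (3) is at least $cd^2\sqrt n$ w.h.p., for every admissible $r$ and every ordering of the bits.

To see this, note that Lemma 1 gives $S=\sqrt nI+E/(2\sqrt n)+O(d/\sqrt n)$ in operator norm. Each row of the remainder has $\ell_1$ norm $o(d)$. Given $Y_i$, the variables $|E_{ik}|/\sqrt n$, $k\ne i$, are independent and subgaussian, with mean tending to $\sqrt{2/\pi}$. Hence w.h.p. $\sum_{k\ne i}|S_{ik}|\ge d/3$ for every $i$.

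On the other hand, $\tilde b/(d\sigma)$ is within Euclidean distance $o_P(\sqrt d)$ of $Yb/\|b\|_2$, whose entries are independent and asymptotically standard normal. A positive fraction of the bits therefore have $|\tilde b_i|\le d/4$ and are not safe. Each of these contributes at least $4S_{ii}\sum_{k\ne i}|S_{ik}|\ge cd\sqrt n$ to (3), and all other contributions are nonnegative.

The ratio of (3) to the true gap is thus at least $c\sigma d/\omega(a)^2\ge c\min\{\sigma d,\ n/d\}$, which diverges.

Theorem 1 does not cover bounded $\sigma^2d$, and there we have only an upper bound. Since $h=nz+Ez$ and $z^T(\hat y-y^*)\ge0$, equation (2) gives

$$\Delta\le2d\|E\|+4\sqrt d\,\|E\|\,\|z\|_2 .$$

If $d\to\infty$, $n/d\to\infty$ and $\sigma^2d$ is bounded, then $\|z\|_2=o_P(\sqrt d)$, so $\Delta=O_P(d^{3/2}\sqrt n)$.

## VI. Conclusion

We have found the first-order error of QLS in two settings. For random codes and a fixed query with $n/d\to\infty$ and $\sigma^2d\to\infty$, the gap is much smaller than the earlier bound, but at least order $\sqrt d$ bits remain wrong. For regular codes and well-conditioned Gaussian queries as in Theorem 2, QLS is optimal with probability $e^{-\mu}+o(1)$ for an explicit $\mu$. These results are asymptotic in the code length. We have not obtained convergence rates, nor the constant when $\sigma^2d$ or $n/d$ stays bounded.

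## Appendix A: Proof of Lemma 1

*Proof:* We may assume that $d$ is large. For a fixed unit vector $v$, the form $v^TEv$ is a sum over the columns of $Y$ of independent centered variables with bounded subexponential norms. Bernstein's inequality gives

$$\mathbb P\big(|v^TEv|>C(\sqrt{nu}+u)\big)\le2e^{-u}.$$

Taking $u=4d$ on a $1/4$-net of size at most $9^d$ shows that $\|E\|\le C\sqrt{nd}$, except with probability $2e^{-d}$.

There are at most $\exp(2k\log(ed/k))$ vectors in $\{0,\pm1\}^d$ with $k$ nonzero entries. Take $u=4k\log(ed/k)\le4d$. Then all of them, for all $k$, satisfy $|v^TEv|\le Ck\sqrt{nk\log(ed/k)}$, except with probability $\sum_k2e^{-2k\log(ed/k)}\le C/d$.

Finally, given $Y_i$, the variables $E_{ij}/\sqrt n$, $j\ne i$, are independent, centered and subgaussian with variance one. Their squares sum to $d+O(d^{3/4})$, except with probability $2e^{-c\sqrt d}$. A union bound gives the row norms. It follows that $\gamma=(1+O(d^{-1/4}))\sqrt{nd}$ and that $Y$ is $C$-regular. □

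## Appendix B: Proof of Lemma 2

*Proof:* Expanding (2) around $y^0$ gives

$$f(y)-f(y^0)=-2\tau\beta^T(y-y^0)+(y-y^0)^TE(y-y^0). \tag{8}$$

*Step 1: Replacing $\hat y$ by $\operatorname{sgn}\alpha$.* Let $r=z/a-\alpha$ and $D'=\{i:\hat y_i\ne\operatorname{sgn}\alpha_i\}$. On $D'$ we have $|\alpha_i|\le|r_i|$. By (a) and (c),

$$|D'|\le\#\{i:|\alpha_i|\le\rho^{4/3}\}+\rho^{-8/3}\|r\|_2^2=O_P(d\rho^{4/3}). \tag{9}$$

Hölder's inequality and (b) then give

$$\sum_{i\in D'}|\beta_i|\le|D'|^{1/2}\|r\|_2+|D'|^{5/6}\|\alpha-\beta\|_6=O_P(d\rho^{19/9}). \tag{10}$$

*Step 2: Localization.* Let $k_0=d\rho^{3/4}$. We show that w.h.p. $\hat y$, $y^1$ and $y^*$ are all within distance $k_0$ of $y^0$. For $v\in\{\alpha,\beta\}$,

$$d_H(\operatorname{sgn}v,y^0)\le\#\{i:|g_i|\le\rho^{6/7}\}+\rho^{-36/7}\|v-g\|_6^6=O_P(d\rho^{6/7})=o_P(k_0).$$

Together with (9), this handles $\hat y$ and $y^1$.

Suppose that $y^*$ differs from $y^0$ on a set $D$ of size $k>k_0$. Since $f(y^*)\le f(y^0)$, equation (8) gives $\sum_Dy^0_i\beta_i\le k\|E\|/\tau\le K^2k\rho$. Since $y_i^0\beta_i\ge|g_i|-|\beta_i-g_i|$, we obtain

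$$\frac1k\sum_{i\in D}|g_i|\le K^2\rho+k_0^{-1/6}\|\beta-g\|_6=O_P(\rho^{7/8}).$$

By (c), w.h.p. at most $k_0/2$ entries of $g$ have absolute value at most $\rho^{4/5}$. The left side is then at least $\rho^{4/5}/2$. As $7/8>4/5$, the event $k>k_0$ has probability $o(1)$.

*Step 3: Linearization.* Within distance $k_0$ of $y^0$, inequality (4) bounds the last term of (8) in absolute value by $C\tau d\rho^{17/8}\sqrt{\log(e/\rho)}=O(\tau d\rho^{2.1})$. Define $L(y)=\sum_{i:y_i\ne y^1_i}|\beta_i|$. Then $\beta^Ty=\|\beta\|_1-2L(y)$, so w.h.p., uniformly on this ball,

$$f(y)-f(y^1)=4\tau L(y)+O(\tau d\rho^{2.1}). \tag{11}$$

At $y=y^*$, the left side is nonpositive and $L\ge0$. Hence $L(y^*)=O(d\rho^{2.1})$ and $f(y^1)-f(y^*)=O(\tau d\rho^{2.1})$. By (d),

$$d_H(y^1,y^*)\le\#\{i:|\beta_i|\le\rho^{1.05}\}+\rho^{-1.05}L(y^*)=o_P(d\rho).$$

Finally, $d_H(\operatorname{sgn}\alpha,y^1)=N(0)$ and $L(\operatorname{sgn}\alpha)=\rho\int_0^\infty N(t)\,dt$. Combining these facts with (9), (10), and (11) at $y=\hat y$ proves (5). □

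This proof uses the form (2), the bounds on $E$, and $\hat y=\operatorname{sgn}z$. It does not use the relation $h=Gz$. We will need this observation for normalized queries.

## Appendix C: Proof of Lemma 3

*Proof:* Expanding the square gives

$$\mathbb E[1_\Omega(N(t)-\bar N(t))^2]\le O(d\rho)+o(d^2\rho^2)=o(d^2\rho^2).$$

Thus $\mathbb E[1_\Omega|N(t)-\bar N(t)|]/(d\rho)\to0$ for each $t$. This function of $t$ is at most $Ce^{-ct^2}$, so its integral also tends to zero. Markov's inequality gives both conclusions. □

## Appendix D: Proof of Theorem 1

We use the following theorem of Bentkus [13]. Let $V_1,\dots,V_n$ be independent centered vectors in $\mathbb R^2$ whose sum has invertible covariance $\Sigma$. Then, for every convex set $A$,

$$\Big|\mathbb P\Big(\sum_lV_l\in A\Big)-\mathcal N(0,\Sigma)(A)\Big|\le C\sum_l\mathbb E\|\Sigma^{-1/2}V_l\|_2^3 . \tag{12}$$

*Proof:* Write $\omega=\omega(a)$, $\tau=an=d\|b\|_2$ and $\bar b=b/\|b\|_2$, and set

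$$\rho=\frac{\omega\sqrt{nd}}{\tau}=\frac{\omega}{\sigma\sqrt d}\asymp\frac1{\sigma\sqrt d}+\sqrt{\frac dn}.$$

Then $\rho\to0$ and $\rho\ge cd^{-1/2}$, so $d\to\infty$ and $d\rho\to\infty$. Also

$$\max\{n^{-1/2},\|\bar b\|_3^3\}\le\frac1{\|b\|_2}=\frac1{\sigma\sqrt d}\sqrt{\frac dn}\le C\rho^2. \tag{13}$$

We apply Lemma 2 with $g=Y\bar b=h/\tau$ and $\alpha=g-Eg/n$. Setting $\xi=y^0-ag$, we have

$$\beta=g-Ey^0/\tau,\qquad \alpha=\beta+\rho\zeta,\qquad\text{where }\zeta=E\xi/(\tau\rho).$$

*Step 1: A good event.* Let $\Omega$ be the event of Lemma 1 intersected with the following three events:

- $\|g\|_\infty\le C\sqrt{\log d}$;
- $\big|d^{-1}\sum_i|g_i|^p-\mathbb E|g_1|^p\big|\le d^{-1/4}$ for $p=1,2$;
- $\|Y^Tv\|_3\le C(n^{1/3}+\sqrt d)\|v\|_2$ for every $v\in\mathbb R^d$.

The first two fail with probability $O(1/d)$, because the $g_i$ are independent and subgaussian. For the third, fix a unit vector $v$. The function $Y\mapsto\|Y^Tv\|_3$ is convex and 1-Lipschitz in the Frobenius norm, and its mean is at most $Cn^{1/3}$. Talagrand's convex concentration inequality and a $1/2$-net of size $5^d$ give failure probability at most $2e^{-d}$. Hence $\mathbb P(\Omega^c)=O(1/d)=o(\rho)$.

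On $\Omega$ we have $\|E\|/n\le C\rho$, so $G$ is invertible and $z/a=(I+E/n)^{-1}g$. The Neumann series gives hypothesis (a). We also have $\gamma\le C\tau\rho$.

*Step 2: Removing one or two rows.* For $I\subset\{1,\dots,d\}$ with $|I|\in\{1,2\}$, define

$$q_I=\bar b-\frac1\tau\sum_{j\notin I}y^0_jY_j,\qquad \delta_I=\frac1{\tau\rho}\sum_{j\notin I}\xi_jY_j .$$

These vectors depend only on the rows outside $I$. Moreover, $\beta_i=Y_i\cdot q_{\{i\}}$ and $\zeta_i=Y_i\cdot\delta_{\{i\}}$. We claim that on $\Omega$, for a deterministic $\eta\to0$,

$$\|q_I-\bar b\|_2\le C\rho,\qquad \big|\|\delta_I\|_2^2-1\big|+|q_I\cdot\delta_I|\le\eta,\qquad \|q_I\|_3^3+\|\delta_I\|_3^3\le C\rho^2 . \tag{14}$$

The first bound follows from $\|Y\|\le C\sqrt n$.

For the second, (13) and the central limit theorem give $\mathbb E|g_1|\to\sqrt{2/\pi}$. Since $\xi_j^2=1-2a|g_j|+a^2g_j^2$, it follows that $\sum_{j\notin I}\xi_j^2=(1+o(1))d\omega^2$. Using $\|G/n-I\|\to0$ and $\tau\rho=\omega\sqrt{nd}$, we get $\|\delta_I\|_2\to1$. In addition, $\bar b\cdot\delta_I=(\tau\rho)^{-1}\sum_{j\notin I}\xi_jg_j=O(\sqrt{d/n})$.

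For the third, both $\delta_I$ and $q_I-\bar b$ have $\ell_3$ norm at most $C(n^{1/3}+\sqrt d)/\sqrt n$. Its cube is $O(n^{-1/2}+(d/n)^{3/2})$, and (13) completes the claim.

Let $\Omega_I\supset\Omega$ be the event (14), which is determined by the rows outside $I$. Condition on those rows and suppose that $\Omega_I$ holds. The pairs $(Y_i\cdot q_I,Y_i\cdot\delta_I)$, $i\in I$, are then independent. By (12), on convex sets the law of each pair is within $C\rho^2$ of a centered Gaussian law whose covariance tends uniformly to the identity.

In particular, $\mathbb P(\Omega,|v_i|\le s)\le C(s+\rho^2)$ for $v=\alpha,\beta$. The same bound holds for $g$ by the Berry–Esseen theorem and (13). This proves (c) and (d). Khintchine's inequality and (14) give

$$\mathbb E\big[1_\Omega(|\alpha_i-\beta_i|^6+|\beta_i-g_i|^6)\big]\le C\rho^6,$$

which proves (b).

*Step 3: Counting.* Let $A_i(t)$ be the event that $i$ is counted by $N(t)$. It says that $(\beta_i,\zeta_i)$ lies in one of the disjoint convex sets

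$$\{\beta\ge t\rho,\ \beta+\rho\zeta<0\},\qquad \{\beta\le-t\rho,\ \beta<0,\ \beta+\rho\zeta\ge0\}. \tag{15}$$

For fixed $\zeta$, the admissible values of $\beta$ form an interval of length $\rho(|\zeta|-t)_+$ inside $[-\rho|\zeta|,\rho|\zeta|]$. The Gaussian densities of Step 2 tend to the standard one and are bounded by $Ce^{-\zeta^2/4}$. By dominated convergence, the Gaussian mass of (15) is $\rho(\nu(t)+o(1))$, where

$$\nu(t)=(2\pi)^{-1/2}\,\mathbb E(|Z|-t)_+ .$$

This mass is also at most $C\rho e^{-t^2/8}$ for all $t$. Put $\bar N(t)=d\rho\,\nu(t)$. Since $\mathbb P(\Omega^c)=o(\rho)$, we obtain $\mathbb E[1_\Omega N(t)]=\bar N(t)+o(d\rho)$.

The event $A_i(t)$ forces $|\zeta_i|\ge t$. Hoeffding's inequality therefore gives

$$\mathbb P(\Omega\cap A_i(t))\le\min\{C\rho e^{-t^2/8}+C\rho^2,\ 2e^{-t^2/4}\}\le C\rho e^{-t^2/8},$$

where we used $\min\{u+v,w\}\le u+\sqrt{vw}$.

For the second moment, take $I=\{i,j\}$. On $\Omega$,

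$$|\beta_i-Y_i\cdot q_I|=\frac{|E_{ij}|}\tau\le C\rho\sqrt{\frac{\log d}d},\qquad |\zeta_i-Y_i\cdot\delta_I|=\frac{|E_{ij}\xi_j|}{\tau\rho}\le\frac{C\log d}{\sqrt d},$$

and the same holds with $i$ and $j$ exchanged. So $\Omega\cap A_i(t)\cap A_j(t)$ implies $\Omega_I$, and it places both conditionally independent pairs in the sets (15) with the inequalities relaxed by a deterministic $o(\rho)$. The relaxed sets are convex, and their Gaussian masses still sum to $\rho(\nu(t)+o(1))$. Consequently,

$$\mathbb P(\Omega\cap A_i(t)\cap A_j(t))\le\rho^2(\nu(t)^2+o(1)).$$

Lemma 3 now applies. We have $\nu(0)=1/\pi$ and $\int_0^\infty\nu=1/(2\sqrt{2\pi})$, so (5) becomes

$$H=(1+o_P(1))\frac{d\rho}\pi,\qquad \Delta=(1+o_P(1))\sqrt{\frac2\pi}\,\tau d\rho^2 .$$

Substituting $\tau=an$ and $\rho=\omega\sqrt{d/n}/a$ gives (6). The last assertion of Lemma 2 gives Corollary 2 in this setting. □

## Appendix E: Proof of Theorem 2

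Let $u_j=z_j/a_j$ and let $R$ be the covariance matrix of $u$. It has unit diagonal, and $K^{-2}I\preceq R\preceq K^2I$.

Suppose that $\phi(Z)$ is centered and square integrable, with normalized Hermite coefficients $\phi_p$. The vector $(\phi(u_j))_j$ has covariance $\sum_{p\ge1}\phi_p^2R^{\circ p}$, where $R^{\circ p}$ is the entrywise power. By the Schur product theorem, the spectrum of $R^{\circ p}$ lies between the extreme eigenvalues of $R$. Thus, for every $v\in\mathbb R^d$,

$$\lambda_{\min}(R)\|v\|_2^2\,\mathbb E\phi(Z)^2\le\operatorname{Var}\sum_jv_j\phi(u_j)\le\lambda_{\max}(R)\|v\|_2^2\,\mathbb E\phi(Z)^2 . \tag{16}$$

Let $\psi(s)=\operatorname{sgn}s-\sqrt{2/\pi}\,s$. Then $\mathbb E\psi(Z)^2=1-2/\pi$, and $\psi(u_j)$ is uncorrelated with every coordinate of $u$.

*Proposition 1:* Let $W=\ell^Tu+\sum_jv_j\psi(u_j)$, where $\|\ell\|_2$ and $\|v\|_2$ are bounded and $\|v\|_\infty\to0$. If $\operatorname{Var}W\to\varsigma^2$, then $W$ converges in law to $\mathcal N(0,\varsigma^2)$.

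*Proof:* The case $\varsigma=0$ is immediate, so let $\varsigma>0$. We use the Gaussian case of [14, Theorem 2.2]. If $F$ is a $C^2$ function of a standard Gaussian vector with finite fourth moment, its total variation distance from the normal law with the same mean and variance is at most

$$2\sqrt5\,(\mathbb E\|\nabla F\|_2^4)^{1/4}(\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F .$$

Choose a smooth, odd, compactly supported $\phi$ with $\mathbb E(\psi-\phi)(Z)^2\le\varepsilon^2$. By (16), replacing $\psi$ with $\phi$ changes $W$ by $O(\varepsilon)$ in $L^2$. For fixed $\varepsilon$, regard the new variable as a function of $R^{-1/2}u$. Its gradient is bounded and its Hessian has norm $O(\|v\|_\infty)$. For small $\varepsilon$ its variance stays bounded away from zero, so its distance from the matching normal law tends to zero. Now let $\varepsilon\to0$. □

*Proof of Theorem 2:* Write $\omega=\omega(a)$ and $\tau=an$, so that $\tau\rho=\omega\gamma$.

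*Step 1: The variances.* With $\theta_j=\sqrt{2/\pi}-a_j$ we have $\operatorname{sgn}z_j-z_j=\theta_ju_j+\psi(u_j)$. Therefore

$$s_i^2=\min_{\lambda\in\mathbb R}\operatorname{Var}\Big(\sum_jE_{ij}\theta_ju_j-\lambda u_i\Big)+\operatorname{Var}\sum_jE_{ij}\psi(u_j).$$

Using $E_{ii}=0$, inequality (16), and $\theta_j^2+1-2/\pi=\omega(a_j)^2$, we obtain

$$\lambda_{\min}(R)\le\frac{s_i^2}{\sum_jE_{ij}^2\,\omega(a_j)^2}\le\lambda_{\max}(R). \tag{17}$$

Hence $s_i\asymp\omega\gamma=\tau\rho$, which gives the orders of $\mu$ and $\Gamma$. Under the hypotheses of statement 4, we have $\|R-I\|\to0$, and $a_j/a\to1$ and $\omega(a_j)/\omega\to1$ uniformly. Then (17) gives $s_i^2=(1+o(1))\omega^2nd$, which proves that statement.

*Step 2: The reduction.* In Lemma 2 take $g=\alpha=z/a$, so that $y^0=\hat y$. Since $h=nz+Ez$,

$$\beta=\alpha-\rho\zeta,\qquad \zeta=w/(\tau\rho).$$

Also let $\zeta'=E\hat y/(\tau\rho)$. Neither $\zeta_i$ nor $\zeta'_i$ involves the coordinate $z_i$.

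Both variables have bounded subgaussian norms. Indeed, $\zeta_i-\zeta_i'$ is Gaussian with bounded variance, and $\zeta_i'=\sum_jv_j\operatorname{sgn}u_j$ with $\|v\|_2\le C$. Use the standard splitting $u=u'+u''/K$, where $u''$ is standard Gaussian and $u'\sim\mathcal N(0,R-K^{-2}I)$ is independent of it. Given $u'$, Hoeffding's inequality controls the deviation of $\zeta'_i$ from its conditional mean. That mean is a centered $C$-Lipschitz function of $u'$, so Gaussian concentration controls it as well.

Hypothesis (b) follows, and (a) is trivial. The conditional density of $\alpha_i$ given the other coordinates is bounded, which gives (c) and (d).

Let $A_i(t)$ again be the event that $i$ is counted by $N(t)$, and put $T(s)=\operatorname{sgn}(s)(|s|-t)_+$. Up to endpoints, $A_i(t)$ says that $\alpha_i$ lies between $0$ and $\rho T(\zeta_i)$. The same density bound yields

$$\mathbb P(A_i(t))\le C\rho\,\mathbb E(|\zeta_i|-t)_+\le C\rho e^{-ct^2}. \tag{18}$$

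*Step 3: Joint probabilities.* Fix $t\ge0$ and an integer $k\ge1$. For $|I|=k$, let $A_I=\bigcap_{i\in I}A_i(t)$. For $i\in I$, let $\zeta_i^I$ be $\zeta_i$ with the terms indexed by $j\in I$ deleted, and put $M=1+\max_{i\in I}|\zeta_i^I|$. These are functions of $\alpha_{I^c}$ with bounded moments of every order. The entrywise bound on $E$ gives

$$|\zeta_i-\zeta_i^I|\le\eta(1+\|\alpha_I\|_\infty),\qquad \eta=O\big(\sqrt{(\log d)/d}\big).$$

On $A_I$ we have $|\alpha_i|\le\rho|\zeta_i|$ for $i\in I$. For small $\rho$ and $\eta$, this confines $\alpha_I$ to the cube $\|\alpha_I\|_\infty\le2\rho M$. Throughout that cube, $|\zeta_i-\zeta_i^I|\le2\eta M$.

Condition on $\alpha_{I^c}$. Since $T$ is 1-Lipschitz, the set of values of $\alpha_I$ for which $A_I$ holds lies between two boxes with side lengths $\rho(|T(\zeta_i^I)|+O(\eta M))$. Its volume is therefore

$$\rho^k\Big(\prod_{i\in I}(|\zeta_i^I|-t)_++O(\eta M^k)\Big).$$

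The conditional law of $\alpha_I$ is Gaussian. Its mean $\bar\alpha$ is linear in $\alpha_{I^c}$, and its covariance $V$ is deterministic with $K^{-1}I\preceq V\preceq KI$. The density $p_V$ of $\mathcal N(0,V)$ is uniformly bounded and Lipschitz, so the conditional density equals $p_V(\bar\alpha)+O(\rho M)$ on the cube. Thus, uniformly in $I$,

$$\rho^{-k}\,\mathbb P(A_I)=\mathbb E\Big[p_V(\bar\alpha)\prod_{i\in I}(|\zeta_i^I|-t)_+\Big]+o(1)=O(1). \tag{19}$$

Every fixed linear combination of the coordinates of $(\bar\alpha,\zeta^I)$ has the form required by Proposition 1. Take any sequence of sets $I$, and pass to a subsequence on which $V$ and the covariance of $(\bar\alpha,\zeta^I)$ converge. By the Cramér–Wold theorem and the moment bounds, we may replace $(\bar\alpha,\zeta^I)$ in (19) by a centered Gaussian vector with the same covariance, at a cost of $o(1)$. As the sequence was arbitrary, this error is uniform in $I$.

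Let $(\alpha^\circ,\zeta^\circ)$ be centered Gaussian with the covariance of $(\alpha_I,\zeta^I)$. Since $\alpha_I-\bar\alpha$ is independent of $(\bar\alpha,\zeta^I)$ and has density $p_V$, the resulting expectation is

$$p_{\alpha^\circ}(0)\;\mathbb E\Big[\prod_{i\in I}(|\zeta_i^\circ|-t)_+\ \Big|\ \alpha^\circ=0\Big], \tag{20}$$

where $p_{\alpha^\circ}$ is the density of $\alpha^\circ$. Expression (20) is uniformly continuous in the covariance, because the covariance is bounded and its $\alpha$ block is bounded below. We may therefore use the covariance of $(\alpha_I,\zeta_I)$ instead, at a further cost of $o(1)$.

*Step 4: Factorization.* By (16) and $\|E\|\le K\gamma$, the covariance of the full vector $(\alpha,\zeta)$ has bounded operator norm. Its squared entries sum to $O(d)$. Hence, for all but $o(d^k)$ sets $I$, every covariance between $(\alpha_i,\zeta_i)$ and $(\alpha_j,\zeta_j)$ with distinct $i,j\in I$ is at most $d^{-1/4}$ in absolute value. For these sets, (20) equals $\prod_{i\in I}\nu_i(t)+o(1)$, where

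$$\nu_i(t)=\frac{a}{\sqrt{2\pi}\,a_i}\,\mathbb E\Big(\frac{s_i}{\tau\rho}|Z|-t\Big)_+ .$$

By (19), the remaining sets contribute $o((d\rho)^k)$ in total. With $\bar N(t)=\rho\sum_i\nu_i(t)$, we conclude that

$$\mathbb E\big[N(t)(N(t)-1)\cdots(N(t)-k+1)\big]=\bar N(t)^k+o((d\rho)^k). \tag{21}$$

Direct calculation gives $\bar N(0)=\mu$, $4\tau\rho\int_0^\infty\bar N=\Gamma$ and $\bar N(t)\le Cd\rho e^{-ct^2}$.

If $\mu\to\infty$, statement 1 follows from (5), (18), (21) and Lemma 3. If $\mu\to\mu_0<\infty$, then (21) and the method of factorial moments show that $N(0)$ converges to the Poisson law with mean $\mu_0$. In that case $H=N(0)+o_P(1)$ by (5), which proves statement 2. Since $\hat y$ is optimal exactly when $H=0$, statement 3 follows by passing to subsequences.

*Step 5: Normalized queries.* Let $\kappa=\|x\|_2$, and choose a deterministic $\varepsilon\to0$ such that $|\kappa-1|\le\varepsilon$ w.h.p. Normalization leaves $\hat y$ unchanged. After multiplication by $\kappa$, the new objective is $\text{const}+y^T(\kappa E)y-2h^Ty$. By the observation ending Appendix B, we may use Lemma 2 with $\kappa E$ in place of $E$. This replaces $\beta$ by

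$$\beta'=\beta-(\kappa-1)\rho\zeta' .$$

Hypotheses (a)–(c) still hold. If $|\kappa-1|\le\varepsilon$, every index with $|\beta'_i|\le\rho^{1.05}$ or $\operatorname{sgn}\beta_i'\ne\operatorname{sgn}\beta_i$ satisfies $|\beta_i|\le\rho^{1.05}+\varepsilon\rho|\zeta_i'|$. By the conditional density bound, the expected number of indices satisfying this last inequality is $o(d\rho)$. So (d) holds, and $N(0)$ changes by $o_P(d\rho)$.

Finally, $\rho\int_0^\infty N=\sum_i(-\beta_i\operatorname{sgn}\alpha_i)_+$ changes by at most

$$\varepsilon\rho\sum_i|\zeta_i'|\,1\{|\alpha_i|\le\rho(|\zeta_i|+|\zeta_i'|)\},$$

whose expectation is $O(\varepsilon d\rho^2)$. Statements 1–3 therefore carry over. The last assertion of Lemma 2 gives Corollary 2 for both kinds of query. □

## Appendix F: Proof of Corollary 1

*Proof:* By rotation invariance, $Y$ satisfies Assumption 1. Since $m\ge d$, the hypotheses imply $n/m\to\infty$. Lemma 1 therefore applies, and $\|G/n-I\|\to0$ in probability.

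By symmetry, $\mathbb E[YX^T]/n=c_mU$, where $c_m=\mathbb E|X_{11}|$ and $\sqrt m\,c_m\to\sqrt{2/\pi}$. The columns of $Y$ and of $\sqrt mX$ are subgaussian vectors, so products of their one-dimensional projections are subexponential. Bernstein's inequality on nets of the two unit spheres gives

$$\|\sqrt m\,YX^T/n-\sqrt m\,c_mU\|=O_P(\sqrt{m/n})=o_P(1).$$

Represent the query as the normalization of an $\mathcal N(0,I/m)$ vector, whose norm tends to one in probability. For that Gaussian vector,

$$\Lambda=\frac{d^2}m\,G^{-1}YX^TXY^TG^{-1}=\frac2\pi\Big(\frac dm\Big)^2(I+o_P(1))$$

in operator norm. Thus $a=(1+o_P(1))\sqrt{2/\pi}\,d/m$, and w.h.p. $\rho\asymp m/\sqrt{nd}\to0$.

Choose deterministic tolerances tending to zero within which these estimates hold w.h.p. Theorem 2, including statement 4, applies to every sequence of databases that meets these tolerances, so its conclusions hold uniformly over such databases. Averaging over $X$ and substituting $a=\sqrt{2/\pi}\,d/m$ in (6) gives the stated formulas. The final assertion follows from statement 3, since $1-2/\pi\le\omega^2\le1$. □
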